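# On Short Refutations in a Graph Calculus for Predicate Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph calculus of Veloso and Veloso, a basic slice is refuted by expanding it until every alternative shows a conflict. We ask whether one can tell if $k$ expansions suffice, where refutations are trees and an expansion may use any basic slice. The problem is NP-complete for each $k\le 5$ and undecidable for each $k\ge 6$. It is undecidable whether six expansions suffice even for slices that have only unary and binary predicates and come with a refutation by seven. Hence, although the language has no function symbols, there is no computable bound on the size of the slices needed in a shortest refutation.

## 1 Introduction

We study the length of refutations in the graph calculus for predicate logic of [12]. That calculus first converts an expression to basic form, which is mechanical. It then applies a single rule, expansion, which splits a slice into two alternatives according to a slice chosen by the user. The concluding section of [12] notes that this choice may call for ingenuity.

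We ask how many such choices can be left to an algorithm:

> For a fixed $k$, can one decide whether a given basic slice has a refutation with at most $k$ expansions?

Refutations are counted as trees, and an expansion may use any basic slice (see 3.1).

One might expect the answer to be positive. The language has no function symbols, and for such languages the number of lines of a sequent proof can be used to bound its size [7]. Buss's undecidability theorem for the number of lines [1] depends on large terms.

The answer turns out to depend on $k$, and we determine it for every $k$. For $k\le5$, slices of polynomial size suffice and the problem is NP-complete (Theorem 4.1). For $k\ge6$, the problem is complete for the recursively enumerable sets (Theorem 5.1).

Section 2 explains informally what becomes possible with six expansions. Section 3 recalls the calculus and gives two operations on refutations. Section 4 treats five expansions or fewer, and Section 5 six or more. Section 6 discusses related work and remaining questions.

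## 2 Motivation

Two informal examples show how slices that do not occur in a problem can shorten its refutation. Precise versions appear in 5.1 and 5.2.

**Example 2.1.** Consider a finite structure with a root and two successor relations. A rule says that, whenever $x$ has successors $x_0$ and $x_1$, one of three alternatives holds, and each alternative yields $\mathsf q(x,x_0)$ or $\mathsf q(x,x_1)$. We wish to refute the claim that no $\mathsf q$-path of length two starts at the root.

One use of the rule costs three expansions. Using it at the root, and again in each alternative, costs $3+3\cdot3=12$. It is cheaper to expand first with a slice $T$ saying that some $y$ with $\mathsf q(x,y)$ has two successors. Each alternative at the root then conflicts with $\overline T$, and the second use of the rule is made only once, at $y$. This costs $1+3+3=7$.

**Example 2.2.** We may also try to use the rule just once, to prove a lemma. Let $L$ be a slice saying that some hypothesis holds while $T$ fails. Introducing and refuting $L$ costs $1+3$ expansions. Each application of $\overline L$ costs one more, so the total is $6$.

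Now the same $T$ must serve twice, and its first copy must supply the hypothesis for the second. If the hypothesis describes a tree of depth $n$ below $x$, then $T$ must describe one below $y$. To prove this, the hypothesis must reach depth $n+1$. A finite slice can meet these demands only by having cycles.

So the seventh expansion can be saved only if a certain infinite pattern folds up into a finite one. In Section 5 this pattern will be a tiling of the plane.

## 3 Slices and Refutations

This section fixes terminology (in 3.1) and shows how to move and remove expansions (in 3.2).

### 3.1 Basic concepts

All objects are basic in the sense of [12]. They are defined by mutual recursion.

- **(a)** An *arc* is a pair $E/v$. Its label $E$ is a predicate symbol other than equality, or a complemented slice $\overline T$, and $v$ is a list of names whose length is the arity of $E$.
- **(D)** A *draft* is a finite set of names with a finite set of arcs over them.
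- **(S)** A *slice* $T$ is a draft with a *distinguished list* $\hat t$ of its names. Its arity is the length of $\hat t$.

A slice stands for the conjunction of its arcs, with the undistinguished names existentially quantified. We use the same letter for a slice and its draft, and take slices in labels up to isomorphism.

A *morphism* of drafts is a map of names that preserves arcs. The *glued draft* $D^vT$ is the disjoint union of $D$ and $T$ with $\hat t$ identified with $v$. It has the *pushout property*: morphisms from $D$ and from $T$ to a third draft, sending $v$ and $\hat t$ to the same list, determine a morphism from $D^vT$.

An arc $\overline U/w$ *closes* a draft containing it if some morphism from $U$ to that draft sends $\hat u$ to $w$. A draft with a closing arc is *zero*.

A *refutation* of $S$ is a finite binary tree of drafts, with $S$ at the root, subject to two conditions.

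- Each inner node $c$, called an *expansion*, has a slice $T_c$ and a list $v_c$ of names of its draft $D$. Its *positive child* $c^+$ has draft $D^{v_c}T_c$, and its *negative child* $c^-$ has draft $D+\overline{T_c}/v_c$.
- Each leaf is zero. We fix a closing arc and a closing morphism for each leaf.

The *length* of a refutation is its number of expansions. We write $\mathrm{ex}(S)$ for the least length of a refutation of $S$, or $\infty$ if there is none. Thus refutations are the derivations $S\lhd^\star G$ of [12] with $G$ zero, where expansions act on the slices of the current graph and different branches are counted separately. By soundness [12, Theorem 4.1], a slice with a refutation is null, i.e. it has empty extension in every model.

A node lies *under* $c$ if it belongs to the subtree with root $c$. A *$T$-expansion* is an expansion whose slice is $T$.

### 3.2 Transport and inlining

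A slice $U$ *occurs* in $T$ if some arc of $T$ has label $\overline U$. Being *embedded* is the transitive closure of occurring. No slice is embedded in itself.

Fix the slice $S$ to be refuted. A slice is *auxiliary* if it is not embedded in $S$. We apply the same word to expansions with such a slice and to arcs labelled by its complement. An auxiliary slice has *height* $0$ if no auxiliary slice occurs in it. Otherwise its height is one more than the greatest height of an auxiliary slice occurring in it. The height of an auxiliary expansion is that of its slice.

**Lemma 3.1 (transport).** *A morphism $D\to D'$ carries each refutation of $D$ to a refutation of $D'$ with the same tree and the same slices.*

*Proof.* Replace the list at the root by its image. The morphism extends to the negative child, and by the pushout property to the positive child. Continue downwards, and compose with the closing morphisms at the leaves. ∎

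A leaf *uses* an expansion $c$ if it lies under $c^-$ and its closing arc is the image of the arc added at $c$.

**Lemma 3.2 (inlining).** *Let $c$ be an auxiliary expansion of greatest height in a refutation. Replace the subtree at $c$ by the subtree at $c^-$, with a copy of the subtree at $c^+$ in place of each leaf that uses $c$. After adjusting lists and drafts, this is a refutation.*

*Proof.* Apply the expansions under $c^-$ to the draft at $c$. We obtain the old drafts, except that the image of $\overline{T_c}/v_c$ may be missing.

Each closing slice is embedded in $S$, is the slice of an expansion, or is embedded in such a slice. By the choice of $c$, the slice $T_c$ occurs in none of them. So all closing morphisms survive, and the leaves that do not use $c$ remain closed. At a leaf that uses $c$, the pushout property gives a morphism from the draft at $c^+$, and Lemma 3.1 applies. ∎

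If $n$ leaves use $c$ and $q$ expansions lie under $c^+$, inlining changes the length by $(n-1)q-1$.

**Corollary 3.1.** *Every refutation can be turned into one without auxiliary expansions, all of whose expansion slices were used in the original.*

*Proof.* Inline an auxiliary expansion of greatest height that has no other of that height under it. This lowers the number of expansions of that height and creates no higher ones. Repeat. ∎

## 4 Five Expansions

Call a refutation *flat* if all its auxiliary expansions have height $0$. We show that refutations of length at most five can be made flat (in 4.1), and that flat refutations need only small slices (in 4.2).

### 4.1 Flattening

**Proposition 4.1.** *If $\mathrm{ex}(S)\le k\le5$, then $S$ has a flat refutation of length at most $k$.*

*Proof.* Suppose not. Among the refutations of length at most $k$, choose one whose greatest height $h\ge1$ is least, and then one with the fewest expansions of height $h$. Let $c$ have height $h$, with no other such expansion under it. Let $T$ be an auxiliary slice of height $h-1$ occurring in $T_c$.

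Every leaf that uses $c$ has a $\overline T$-arc. Under $c^-$, such an arc can be added only by a negative turn at a $T$-expansion, since no expansion there has height $h$.

Let $n$ leaves use $c$. Let there be $p$ expansions under $c^-$, $q$ under $c^+$, and $a$ outside the subtree at $c$. Then $a+p+q\le4$ and $n\le p+1$. By our choice, inlining $c$ must increase the length, so
$$(n-1)q\ge2 .$$
Hence $pq\ge2$, so $p+q\ge3$ and $a\le1$.

*Case $a=1$.* Then $pq=2$ and $n=p+1$. So every leaf under $c^-$ uses $c$, and inlining $c$ increases the length by exactly one. The root $b$ is the parent of $c$, and its other child is a leaf.

The leaf reached from $c^-$ by positive turns has a $\overline T$-arc, so the draft at $c$ already has one. This leaves two possibilities.

- $T_b=T$ and $c=b^-$. Inline $c$, and then $b$, which now has greatest height. Since $b^+$ is a leaf, the second step saves one expansion. No expansion of height $h$ remains.
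- $T$ occurs in $T_b$ and $c=b^+$. Then $b$ has height $h$. Since $b^-$ is a leaf, inlining $b$ leaves a single leaf or one copy of the subtree at $c$.

Both contradict our choice.

*Case $a=0$.* The draft at $c$ has no $\overline T$-arc, so some $T$-expansion lies under $c^-$. Among those reached without a negative turn at a $T$-expansion, let $d$ be one farthest from the root. No $T$-expansion lies under $d^+$, so no leaf under $d^+$ uses $c$. Hence $n\le p$, which forces $(p,q,n)$ to be $(2,2,2)$ or $(3,1,3)$.

In both cases, inlining $c$ increases the length by exactly one. Also, just one leaf under $c^-$ does not use $c$, so $d^+$ is a leaf. Inlining $c$ and then $d$ preserves the length and leaves no expansion of height $h$, a contradiction. ∎

### 4.2 Small slices

The *product* of finitely many drafts has the tuples of their names as names. It has an arc $E/w$ when each projection of $w$ gives an $E$-arc of the corresponding factor. We use products as least general generalizations, in the manner of Plotkin [10].

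**Proposition 4.2.** *Fix $k$. If $S$ has a flat refutation of length at most $k$, then it has one of length at most $k$ whose size is polynomial in that of $S$.*

*Proof.* Take a shortest flat refutation. Order its expansions so that each $c$ comes after those under $c^-$ and before those under $c^+$. We treat them in this order. A non-auxiliary slice is embedded in $S$ and needs no change.

Let $c$ be auxiliary, with draft $D$. Some leaf uses $c$, since otherwise inlining would give a shorter flat refutation. Let $D_1,\dots,D_n$ be the drafts at the leaves that use $c$, with their auxiliary arcs removed. Let $v'$ list all names of $D$. Let $T'$ be the product $D_1\times\dots\times D_n$, whose distinguished list has, for each name in $v'$, the tuple of its images. Replace $T_c$ and $v_c$ by $T'$ and $v'$.

The projections close the leaves that used $c$. The other leaves under $c^-$ remain closed, as in Lemma 3.2. Since $T_c$ has no auxiliary arcs, its $n$ closing morphisms combine into a morphism $T_c\to T'$. This yields a morphism $D^{v_c}T_c\to D^{v'}T'$, along which we transport the subtree at $c^+$. The result is a flat refutation with the same tree, and no other expansion slice has changed.

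On a branch through $c^-$, every positive turn is made at an expansion that precedes $c$ in our order. So the size of $T'$ is polynomial in the sizes of $S$ and of the slices already treated. As $n\le k+1$ and there are at most $k$ steps, the claim follows. ∎

**Theorem 4.1.** *For each $k\le5$, deciding whether a basic slice $S$ has $\mathrm{ex}(S)\le k$ is NP-complete. If $\mathrm{ex}(S)\le k$, this is witnessed by a refutation of polynomial size.*

*Proof.* Propositions 4.1 and 4.2 give the small refutation. We can guess it, together with its morphisms and the isomorphisms between labels, and check it in polynomial time.

For hardness, let $G$ and $G'$ be nonempty directed graphs, viewed as $0$-ary slices. Add to $G'$ the $0$-ary arc labelled $\overline G$. The result is zero if there is a homomorphism $G\to G'$. Otherwise it is satisfied in the model $G'$, and so has no refutation. Existence of a homomorphism is NP-hard (cf. [2]). ∎

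## 5 Six Expansions

Fix $m\ge3$. We reduce the periodic tiling problem to refutability with $m+3$ expansions. We build a slice from a tile set (in 5.1) and turn periodic tilings into short refutations (in 5.2). We then show that short refutations have only one possible shape (in 5.3), and read a periodic tiling from it (in 5.4).

A *tile set* $\Theta$ is a nonempty finite set of square tiles, each with a north, south, east and west colour. A *tiling* is a map $\tau:\mathbb Z^2\to\Theta$ such that
$$\mathrm{east}\,\tau(r,s)=\mathrm{west}\,\tau(r+1,s),\qquad \mathrm{north}\,\tau(r,s)=\mathrm{south}\,\tau(r,s+1).$$
It is *periodic* if it has a positive period in each coordinate. We use the theorem of Gurevich and Koryakov [4] in the following form (see also [6]): *from a Turing machine one can compute a tile set that has a periodic tiling iff the machine halts.*

### 5.1 The slice of a tile set

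Words are over $\{0,1\}$, and $\varepsilon$ is the empty word. Put
$$\mathcal U=\{01,11\}^*,\qquad \mathcal W=\{\varepsilon\}\cup0\{0,1\}^* .$$
Each nonempty word is uniquely of the form $ujw$, where $u\in\mathcal U$, $j$ is a letter and $w\in\mathcal W\cup\{1\}$. Here $u$ is its longest proper prefix in $\mathcal U$. Define
$$\kappa(ujw)=\begin{cases}\circ&\text{if }w=\varepsilon,\\ (\text{last letter of }w,\ \text{truth value of }u\in1^*)&\text{otherwise.}\end{cases}$$
This value does not depend on $j$.

For $r\ge0$ and $s\ge2$, call the word $1^{2r}0^s$ *even* and the word $1^{2r+1}0^s$ *odd*. Both will stand for the point $(r,s)$. An even word with $s\ge3$ is *high*.

These notions are regular. So we can fix a homomorphism $\mu$ from words onto a finite monoid $M$ such that $\mu(w)$ determines whether $w$ is empty, even, odd or high, and, for nonempty $w$, its last letter and $\kappa(w)$. We apply these notions also to elements of $M$. The elements $1=\mu(\varepsilon)$, $\mu(0)$ and $\mu(1)$ are distinct.

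A *cell* is a pair $(\alpha,\theta)\in M\times\Theta$, with *class* $\alpha$ and *tile* $\theta$. A cell of class $\alpha\ne1$ has the *signal*
$$\varphi(\alpha,\theta)=(\kappa(\alpha),\chi),\qquad \chi=\begin{cases}\mathrm{north}\,\theta&\text{if }\alpha\text{ is odd},\\ \mathrm{south}\,\theta&\text{if }\alpha\text{ is high},\\ \circ&\text{otherwise.}\end{cases}$$
We write $\Box$ for the signal $(\circ,\circ)$.

The draft $\Gamma$ has the cells and the signals as names, and the following arcs.

- **($\mathsf o$)** $\mathsf o/a$, for each cell $a$ of class $1$.
- **($\mathsf r_0$)** $\mathsf r_0/(\alpha,\theta)(\mu(0)\alpha,\theta')$, for all $\alpha,\theta,\theta'$.
- **($\mathsf r_1$)** $\mathsf r_1/(\alpha,\theta)(\mu(1)\alpha,\theta')$, for all $\alpha,\theta,\theta'$ such that $\theta'=\theta$ if $\alpha$ is even, and $\mathrm{west}\,\theta'=\mathrm{east}\,\theta$ if $\alpha$ is odd.
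- **($\mathsf e$)** $\mathsf e/a\,\varphi(a)$, for each cell $a$ of class other than $1$.

Arcs with these four labels are *plain*. A *fork* in a draft is a quadruple of names $(x,x_0,x_1,z)$ carrying the arcs
$$\mathsf r_0/x\,x_0,\qquad \mathsf r_1/x\,x_1,\qquad \mathsf e/x_0\,z,\qquad \mathsf e/x_1\,z .$$

For $0\le i<m$, put $|i|=\min(i,1)$. With further binary predicate symbols $\mathsf q$ and $\mathsf k_i$, define the following slices.

- **($B_i$)** The binary slice with names $x,y$, both distinguished in this order, and arcs $\mathsf q/x\,y$ and $\mathsf k_i/x\,y$.
- **($A$)** The $0$-ary slice consisting of a fork on four names $x,x_0,x_1,z$ and the arcs $\overline{B_i}/x\,x_{|i|}$ for $i<m$.
- **($C$)** The $0$-ary slice with names $y,y',y''$ and arcs $\mathsf o/y$, $\mathsf q/y\,y'$ and $\mathsf q/y'y''$.
- **($S_\Theta$)** The $0$-ary slice consisting of $\Gamma$ and the two $0$-ary arcs labelled $\overline A$ and $\overline C$.

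To *split* a fork $(x,x_0,x_1,z)$ is to expand with $B_0,\dots,B_{m-1}$ at the lists $x\,x_{|i|}$, each time in the preceding negative child. This takes $m$ expansions. The last negative child is closed by $\overline A$, and the positive child for $B_i$ has the arc $\mathsf q/x\,x_{|i|}$.

**Lemma 5.1.** *For every $\Theta$, $\mathrm{ex}(S_\Theta)\le2m+1$.*

*Proof.* Fix a tile $\theta$ and put $a_w=(\mu(w),\theta)$. For each word $w$ of length at most one, $(a_w,a_{0w},a_{1w},\varphi(a_{0w}))$ is a fork of $\Gamma$.

Let $T$ consist of an arc $\mathsf q/x\,y$ and a fork $(y,y_0,y_1,z)$, with only $x$ distinguished. Expand with $T$ at $a_\varepsilon$. In the negative child, split the fork at $a_\varepsilon$; the resulting positive children are closed by $\overline T$. In the positive child, split the fork at $y$; the resulting positive children are closed by $\overline C$. ∎

### 5.2 From tilings to refutations

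A refutation of $S_\Theta$ is *standard* if, for some slices $L$ and $T$ with $T$ occurring in $L$, it has the following form.

| Node | Role |
|---|---|
| root $c$ | $L$-expansion |
| $d=c^-$ and $d'=d^+$ | $T$-expansions |
| $d^-$ and $d'^-$ | leaves closed by $\overline L$ |
| $d'^+$ | leaf closed by $\overline C$ |
| under $c^+$ | just one expansion $\beta_i$ for each $B_i$, with $\beta_i^+$ a leaf closed by $\overline T$ |

Its length is $m+3$.

**Proposition 5.1.** *If $\Theta$ has a periodic tiling, then $S_\Theta$ has a standard refutation.*

*Proof.* Let $\tau$ be periodic. Let $t(w)$ be the cell of class $\mu(w)$ whose tile is $\tau(r,s)$ if $w$ is $1^{2r}0^s$ or $1^{2r+1}0^s$ with $s\ge2$, and is a fixed tile otherwise. Then $\Gamma$ has all arcs $\mathsf r_j/t(w)\,t(jw)$.

Put $\psi(w)=\varphi(t(w))$ for nonempty $w$. For $u\in\mathcal U$, $w\in\mathcal W$ and a letter $j$, we have
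$$\psi(uj)=\Box,\qquad \psi(u0wj)=\psi(u1wj).\tag{1}$$
The first equation holds because $\kappa(uj)=\circ$ and $uj$ does not end in $00$. In the second, the values of $\kappa$ agree. The word $u0wj$ is never odd, and $u1wj$ is never high. The former is high exactly when the latter is odd, namely when $u=1^{2r}$ and $wj=0^s$ with $s\ge2$. The two colours are then $\mathrm{south}\,\tau(r,s+1)$ and $\mathrm{north}\,\tau(r,s)$, which are equal.

As $\tau$ is periodic, the fibres of $t$ are regular languages. Take a congruence of finite index on words that saturates these fibres and the languages $\mathcal U$, $\mathcal W$ and $\{\varepsilon\}$. Subscripts below are read modulo this congruence.

The slice $T$ has distinguished names $x_*$ and $x_u$, listed without repetition, and further names $p_v$ and $y_{u,w}$. Here $u\in\mathcal U$, $w\in\mathcal W$ and $v$ is any word. Its arcs are, for each letter $i$,
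$$\mathsf q/x_*\,p_\varepsilon,\qquad \mathsf r_i/p_v\,p_{iv},\qquad \mathsf e/p_{uiw}\,y_{u,w},\qquad \mathsf e/p_u\,x_u .$$
For $j=0,1$, define maps $f_j$ and $g_j$ as follows.

| Name | $f_j$ | $g_j$ |
|---|---|---|
| $x_*$ | $t(\varepsilon)$ | $p_\varepsilon$ |
| $x_u$ | $\Box$ | $y_{u,\varepsilon}$ |
| $p_v$ | $t(vj)$ | $p_{vj}$ |
| $y_{u,w}$ | $\psi(u0wj)$ | $\Box$ if $wj=1$, and $y_{u,wj}$ otherwise |

The lists $v_1=f_j(\hat t)$ and $v_2=g_j(\hat t)$ do not depend on $j$. Put $\Delta=\Gamma^{v_1}T$.

By (1), $f_j$ sends the plain arcs of $T$ to arcs of $\Gamma$. The map $g_j$ sends them to arcs of $\Delta$. The only case that is not immediate is the image of $\mathsf e/p_{ui}\,y_{u,\varepsilon}$ under $g_1$. This is $\mathsf e/p_{ui1}\,\Box$, which is the glued copy of $\mathsf e/p_{ui1}\,x_{ui1}$.

Let $L$ be the $0$-ary slice consisting of $\Gamma\times\Delta$ and one arc $\overline T$, on the list that pairs $v_1$ with $v_2$. Expand with $L$ at the root.

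On the negative side, expand with $T$ at $v_1$, and then, in the positive child, with $T$ at $v_2$. The two negative children are closed by $\overline L$, through the two projections. The remaining child is closed by $\overline C$, through $t(\varepsilon)$ and the two copies of $p_\varepsilon$.

On the positive side, split the fork
$$\big((t(\varepsilon),p_\varepsilon),\ (t(0),p_0),\ (t(1),p_1),\ (\Box,y_{\varepsilon,\varepsilon})\big).$$
The positive child for $B_i$ is closed by $\overline T$, through the map $(f_{|i|},g_{|i|})$. This map sends plain arcs into the product, and the $\mathsf q$-arc to the arc just added. ∎

### 5.3 The shape of short refutations

Throughout this subsection, assume $\mathrm{ex}(S_\Theta)\le m+3$ and fix a shortest refutation. It has no $A$- or $C$-expansion, since the negative child would have the same draft as its parent. So each expansion is auxiliary or has some $B_i$ as its slice; we call the latter *$B$-expansions*.

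**Lemma 5.2.** *Each $B_i$ is the slice of some expansion. Hence at most three expansions are auxiliary.*

*Proof.* Otherwise Corollary 3.1 gives a refutation using only slices $B_l$ with $l\ne i$. Its leaf reached by negative turns has no $\mathsf q$-arc and no $\overline{B_i}$-arc, so it is not zero. ∎

**Walks.** We examine the refutation by walking through it, treating auxiliary expansions as subroutines. The idea comes from the game reading of cut elimination [3].

Fix indices $i,i'<m$. Call a triple $(l,a,a')$ *chosen* if $\mathsf r_{|l|}/a\,a'$ is an arc of $\Gamma$, and $l$ equals $i$ when $a$ has class $1$ and equals $i'$ otherwise.

A *state* consists of a node, a *valuation* $\gamma$ from the names of its draft to those of $\Gamma$, and a nonempty set of *addresses* for each auxiliary arc. An address is an earlier state at an auxiliary expansion. The *$(i,i')$-walk* starts at the root with the identity valuation and moves as follows.

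- At a $B_l$-expansion with list $v$, it turns positively iff $(l,\gamma(v))$ is chosen. Neither child changes the set of names.
- At an auxiliary expansion $d$, it goes to $d^-$, and the state at $d$ becomes an address of the added arc.
- At a leaf closed by an auxiliary arc, with closing morphism $\eta$, it picks an address of that arc, say at $d$ with valuation $\gamma'$, and *jumps* to $d^+$. The new valuation is $\gamma'$ on the draft at $d$ and $\gamma\eta$ on $T_d$. Arcs from the draft at $d$ recover the addresses they had there. Arcs from $T_d$ receive the addresses of their $\eta$-images, and we say these addresses are *passed*. Arcs that coincide pool their addresses.
- At any other leaf, it stops.

Each move preserves the following conditions. The last one makes jumps well defined.

1. The valuation sends plain arcs to arcs of $\Gamma$.
2. For each arc $\mathsf k_l/v$, the triple $(l,\gamma(v))$ is chosen. For each arc $\overline{B_l}/v$, it is not.
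3. For each arc $\mathsf q/v$, the walk has already turned positively at a $B$-expansion whose list then had value $\gamma(v)$.
4. If $\overline U/v$ has an address at $d$ with valuation $\gamma'$, then $U=T_d$ and $\gamma'(v_d)=\gamma(v)$.

By conditions 1 and 2, the walk never reaches a leaf closed by $\overline A$ or $\overline{B_l}$. So it can stop only at a leaf closed by $\overline C$. Conditions 1 and 3 then give the following fact.

> **(∗)** If the $(i,i')$-walk stops, it has turned positively at a $B_i$-expansion with first value of class $1$, and at a $B_{i'}$-expansion with first value of class $\mu(|i|)$. Its last draft has two $\mathsf q$-arcs with different values.

**Lemma 5.3.** *Some $B_i$ is the slice of exactly one expansion. For each such $i$, the $(i,i)$-walk visits some node twice.*

*Proof.* If there is no such $i$, then $2m\le m+3$. So $m=3$, each $B_i$ is used exactly twice, and no expansion is auxiliary. Then every walk stops, and all valuations are the identity. By (∗), the $(0,0)$- and $(1,0)$-walks exhibit $B_0$-expansions whose lists begin with cells of classes $1$, $\mu(0)$ and $\mu(1)$. These are three expansions, a contradiction.

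The second claim is clear if the walk is infinite, and follows from (∗) if it stops. ∎

**Lemma 5.4.** *Suppose a walk visits some node twice. Then there are exactly three auxiliary expansions $c,d,d'$, with slices $L,T,T$, where $T$ occurs in $L$. Moreover:*

- *(a) $d$ lies under $c^-$, and either $d'$ lies under $d^+$ or $d$ lies under $d'^-$;*
- *(b) the walk jumps from under $d^-$ to $c^+$, then to $d^+$, then from under $d'^-$ to $c^+$, then possibly to $d'^+$, and makes no other jump;*
- *(c) the walk stops, and only nodes under $c^+$ are visited twice.*

*Proof.* A node that is not the target of a jump is entered only from its parent. So the first node to be repeated is $c^+$, for an auxiliary expansion $c$. Put $L=T_c$, and let $\ell$ be the leaf from which the second jump to $c^+$ is made.

Up to $\ell$, no node is repeated, so we may identify addresses with expansions. An expansion is *held* in a state if it is an address of some arc. A step from an auxiliary $d$ to $d^-$ adds $d$ to the held expansions, and other downward steps leave them unchanged. After a jump to $d^+$, the held expansions are those held when $d$ was visited and those passed. The passed ones were held just before the jump, and their slices occur in $T_d$. In particular, $d$ is not passed.

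*A recovery rule.* For a jump to $d^+$, let $I(d)$ consist of $d$ and the auxiliary expansions visited between the visit to $d$ and this jump. The following holds on the part of the walk up to $\ell$.

> **(R)** From the jump to $d^+$ until the next jump to the positive child of a member of $I(d)$, each held member of $I(d)$ was passed in the jump to $d^+$. In particular, $d$ is not held during this time.

This is true just after the jump. Consider any later jump to $b^+$ with $b\notin I(d)$. Either $b$ was visited before $d$, when no member of $I(d)$ was held, or it was visited during the period in question. So (R) follows by induction.

*The expansion $d$.* The expansion $c$ is held at $\ell$. By (R), after the first jump to $c^+$ there is a jump to $d^+$ for some $d\in I(c)$. Take the first such jump. Then $d$ was passed in the jump to $c^+$, so $T=T_d$ occurs in $L$. Since $\overline L$ closes $\ell$, that leaf has a $\overline T$-arc, and some $T$-expansion is held there.

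*The expansion $d$ is not held at $\ell$.* Suppose it is. By (R), there is a later jump to $b^+$, where $b\in I(d)$ was passed in the jump to $d^+$. So $U=T_b$ occurs in $T$. By Lemma 5.2, $c,d,b$ are all the auxiliary expansions, and their slices are distinct. There is no further jump before $\ell$.

Now $c$ is held at $\ell$, and it is not passed in the jump to $b^+$. So it was held when $b$ was visited. But $c$ is not held between the jumps to $c^+$ and to $d^+$. Hence $b$ was visited before the jump to $c^+$, and $b\in I(c)$.

As $b$ is held just before the jump to $d^+$, (R) shows that it was passed in the jump to $c^+$. So $U$ occurs in $L$, and $\ell$ has a $\overline U$-arc. Its address can only be $b$, which is not held after the jump to $b^+$. This is a contradiction.

*The expansion $d'$.* So a second $T$-expansion $d'$ is held at $\ell$, and $c,d,d'$ are all the auxiliary expansions. Neither $L$ nor $T$ occurs in $T$, so jumps to $d^+$ and $d'^+$ pass nothing. By (R), there is no jump to $d'^+$ before $\ell$. Hence the only jumps before $\ell$ are to $c^+$ and then to $d^+$.

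It follows that $d$ lies under $c^-$, that the first jump is made from under $d^-$, and that $\ell$ lies under $d^+$. The expansion $d'$ was either held when $d$ was visited, or visited between $d^+$ and $\ell$. This gives (a), and shows that $\ell$ lies under $d'^-$.

*The rest of the walk.* By (a), no auxiliary expansion lies under $c^+$ or $d'^+$. After the second jump to $c^+$, at most $d'$ is held. So the walk stops under $c^+$ or jumps to $d'^+$. In the latter case no $T$-expansion is held any longer. The next leaf then has no $\overline T$-arc, so neither $\overline T$ nor $\overline L$ closes it, and the walk stops. This gives (b) and (c). ∎

**Proposition 5.2.** *If $\mathrm{ex}(S_\Theta)\le m+3$, then every shortest refutation of $S_\Theta$ is standard.*

*Proof.* By Lemmas 5.3 and 5.4, there are three auxiliary expansions. So each $B_i$ is the slice of exactly one expansion $\beta_i$, and Lemma 5.4 applies to every $(i,i)$-walk. It yields the same $c$ each time, as $c$ is the only auxiliary expansion whose slice is not repeated.

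By (∗) and (c), $\beta_i$ lies under $c^+$, and the $(i,i)$-walk turns positively there on both passes. That walk turns negatively at all other $B$-expansions. So no $\beta_i$ lies under any $\beta_l^+$, and each $\beta_i^+$ is a leaf.

By (b), the first visit to $\beta_i^+$ is followed by a jump to the positive child of a $T$-expansion. So $\overline T$ closes this leaf, and the second visit is also followed by a jump.

Take $d,d'$ from the $(0,0)$-walk. It ends at $d'^+$, which is a leaf closed by $\overline C$. The node $d^-$ is a leaf closed by $\overline L$, reached from the root by negative turns only. So $L$ has no $\mathsf q$-arc, and $\beta_0^+$ has exactly one.

Suppose $d$ lies under $d'^-$. Then the draft at $d'$ has no $\mathsf q$-arc, so all $\mathsf q$-arcs at $d'^+$ come from $T$. They all receive the value of the single $\mathsf q$-arc at $\beta_0^+$, against (∗). Hence $d'$ lies under $d^+$. Since only $c,d,d'$ lie outside the subtree at $c^+$, the refutation is standard. ∎

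### 5.4 From refutations to tilings

We first isolate the self-reproducing slice of Example 2.2. A *certificate* consists of:

- a finite draft $T$ with only plain arcs, a partition of its names into $X$ and $Y$, and a name $p\in Y$;
- morphisms $f_0,f_1:T\to\Gamma$ that agree on $X$, such that $f_j(p)$ is a cell of class $\mu(j)$;
- morphisms $g_0,g_1:T\to\Delta$ that agree on $X$, such that $\Delta$ has a fork $(p,g_0(p),g_1(p),z)$.

Here $\Delta$ is $\Gamma$ with $T$ glued on by identifying each $x\in X$ with $f_0(x)$. Its names are those of $\Gamma$ together with $Y$. We write $F_j:\Delta\to\Gamma$ for the morphism that is the identity on $\Gamma$ and $f_j$ on $Y$.

**Lemma 5.5.** *A standard refutation that is shortest yields a certificate.*

*Proof.* Let $H$ be the draft at $c^+$. By the pushout property, the closing morphisms at $d^-$ and $d'^-$ extend to morphisms $h_1$ and $h_2$ from $H$ to the drafts at these leaves. The existence of $h_1$ shows that $H$ has no $\mathsf q$-arc, and that its complemented labels are among $\overline A,\overline C,\overline T$.

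For $j=0,1$, let $s_j$ be the closing morphism at $\beta_j^+$. It maps the names of $T$ to those of $H$. Put $f_j=h_1s_j$ and $g_j=h_2s_j$. These maps preserve plain arcs.

Each of $d^-$ and $d'^-$ has just one $\overline T$-arc, so $f_j(\hat t)=v_d$ and $g_j(\hat t)=v_{d'}$. Let $X$ be the set of distinguished names of $T$, and $Y$ the rest. Then $f_0,f_1$ agree on $X$, and so do $g_0,g_1$. The plain part of the draft at $d'$ is the draft $\Delta$ formed from the plain part of $T$. It remains to find $p$.

Since $\overline C$ closes $d'^+$, the slice $T$ has a $\mathsf q$-arc. The leaf reached from $c^+$ by negative turns has none, so it is closed by $\overline A$. Thus $H$ has a fork $(x,x_0,x_1,z)$, and the list of $\beta_j$ is $x\,x_j$. So $s_j$ sends every $\mathsf q$-arc of $T$ to $\mathsf q/x\,x_j$. Put
$$a=h_1(x),\quad a_j=h_1(x_j),\quad b=h_2(x),\quad b_j=h_2(x_j).$$

The draft at $d'^+$ contains two glued copies of $T$. Let $G_l$ map its names to those of $\Delta$, as the identity on $\Delta$ and as $g_l$ on the second copy. The map $F_jG_l$ preserves plain arcs. It sends the $\mathsf q$-arcs of the first copy to the pair $(a,a_j)$, and those of the second copy to $(F_j(b),F_j(b_l))$. In $\Gamma$, these pairs carry an $\mathsf r_j$-arc and an $\mathsf r_l$-arc, respectively.

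Let $\mathsf o/y$, $\mathsf q/y\,y'$, $\mathsf q/y'y''$ be the image of $C$ at $d'^+$. Then $F_jG_l(y)$ has class $1$. As $y'$ begins a $\mathsf q$-arc, $F_jG_l(y')$ is $a$ or $F_j(b)$, and does not depend on $l$. If $\mathsf q/y\,y'$ came from the second copy, this value would have class $\mu(l)$. So that arc comes from the first copy.

Hence $a$ has class $1$, $y'$ is a name of $\Delta$, and $F_j(y')=a_j$ has class $\mu(j)$. This depends on $j$, so $p=y'$ lies in $Y$. Since $a_j\ne a$, the arc $\mathsf q/y'y''$ comes from the second copy, which gives $p=G_l(y')=b$. Finally, $p$ ends a $\mathsf q$-arc of $T$, so $g_j(p)=b_j$. Thus $(p,g_0(p),g_1(p),h_2(z))$ is a fork. ∎

The two directions of the tiling come from different parts of a certificate. The $\mathsf r_1$-arcs compare words that differ by a letter at the front, and this gives the horizontal constraints. The agreement of $g_0$ and $g_1$ on $X$ compares words that differ in one inner letter, and this gives the vertical ones.

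**Proposition 5.3.** *If there is a certificate, then $\Theta$ has a periodic tiling.*

*Proof.* Note that a name $z$ of $\Delta$ with $F_0(z)\ne F_1(z)$ lies in $Y$. Define $p_\varepsilon=p$ and $p_{wj}=g_j(p_w)$.

*Step 1. For each word $w$ and all letters $j,l$: the name $p_w$ is defined and lies in $Y$, $F_j(p_w)$ is a cell of class $\mu(wj)$, and $\Delta$ has the arc $\mathsf r_l/p_w\,p_{lw}$.*

For $w=\varepsilon$ this is part of the definition of a certificate. Assume it for all words of length $n$, and let $w$ have length $n$. Applying $F_j$ to the arc shows that $F_j(p_{lw})$ has class $\mu(lwj)$. This depends on $j$, so $p_{lw}\in Y$. The arc thus has both names in $Y$, and is an arc of $T$. Applying $g_j$ gives the arc $\mathsf r_l/p_{wj}\,p_{lwj}$. This completes the induction.

Put $t(wj)=F_j(p_w)$. Then $\Gamma$ has the arc $\mathsf r_1/t(w)\,t(1w)$ for each nonempty $w$. For $r\ge0$ and $s\ge2$, let $\tau(r,s)$ be the tile of $t(1^{2r}0^s)$. By the definition of $\mathsf r_1$, it is also the tile of $t(1^{2r+1}0^s)$, and
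$$\mathrm{east}\,\tau(r,s)=\mathrm{west}\,\tau(r+1,s).$$

Call $z$ a *partner* of $w$ if $\Delta$ has the arc $\mathsf e/p_w\,z$. Since $p_w\in Y$, such an arc is the glued copy of an arc of $T$. For a partner $z$ of $w$, we therefore have the following.

- **(P1)** $F_j(z)=\varphi(t(wj))$. In particular, $z\in Y$ if $\kappa(w0)\ne\kappa(w1)$.
- **(P2)** If $z\in Y$, then $g_j(z)$ is a partner of $wj$.
- **(P3)** If $z\notin Y$, then $w0$ and $w1$ have a common partner. Indeed, $T$ has an arc $\mathsf e/p_w\,x$ with $x\in X$, and $g_0(x)=g_1(x)$.

*Step 2. For $u=1^{2r}$, the words $u0$ and $u1$ have a common partner.*

For $r=0$, the fork provides one. Let $z$ be a common partner of $u0$ and $u1$. Since $\kappa(u00)\ne\kappa(u01)$, we have $z\in Y$. So $z'=g_1(z)$ is a common partner of $u01$ and $u11$.

If $z'$ were in $Y$, then $g_0(z')$ would be a common partner of $u010$ and $u110$. By (P1), this would give $\kappa(u0100)=\kappa(u1100)$. But these values differ, because $u01\notin1^*$ and $u11\in1^*$. So $z'\notin Y$, and (P3) gives a common partner of $u110$ and $u111$.

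*Step 3. For $u=1^{2r}$ and $n\ge0$, the words $u00^n$ and $u10^n$ have a common partner.*

Step 2 is the case $n=0$. Since $\kappa(u00^n0)\ne\kappa(u00^n1)$, a common partner for $n$ lies in $Y$, and (P2) gives one for $n+1$.

By Step 3 and (P1), $\varphi(t(1^{2r}0^{s+1}))=\varphi(t(1^{2r+1}0^s))$ for $s\ge2$. The first word is high and the second is odd, so
$$\mathrm{south}\,\tau(r,s+1)=\mathrm{north}\,\tau(r,s).$$

*Step 4. Periodicity.*

The maps $g_0$ and $g_1$ send the finite set of all $p_w$ to itself. So there is $n\ge1$ with $g_j^{2n}=g_j^n$ on this set, for both $j$. Now
$$t(1^{2r}0^s)=F_0\big(g_0^{\,s-1}(g_1^{\,2r}(p))\big).$$
Hence $\tau(r+n,s)=\tau(r,s)=\tau(r,s+n)$ for $r,s>n$. Repeating the square $n<r,s\le2n$ gives a periodic tiling. ∎

**Theorem 5.1.** *Fix $k\ge6$, and form $S_\Theta$ with $m=k-3$.*

- *(a) The basic slice $S_\Theta$ is null, has only unary and binary predicate symbols, and satisfies $k\le\mathrm{ex}(S_\Theta)\le2k-5$. Moreover, $\mathrm{ex}(S_\Theta)=k$ iff $\Theta$ has a periodic tiling.*
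- *(b) The set of basic slices $S$ with $\mathrm{ex}(S)\le k$ is many-one complete for the recursively enumerable sets.*
- *(c) There is no computable function $F$ such that each basic slice $S$ with $\mathrm{ex}(S)\le k$ has a refutation of length at most $k$ using only slices of size at most $F(S)$.*

*Proof.* (a) The bounds are Lemma 5.1 and Proposition 5.2. A periodic tiling gives length $k$ by Proposition 5.1. The converse follows from Proposition 5.2, Lemma 5.5 and Proposition 5.3.

(b) Refutations can be enumerated and checked. Hardness follows from (a) and the theorem of Gurevich and Koryakov, as $S_\Theta$ is computable from $\Theta$.

(c) Up to renaming, there are only finitely many trees of length at most $k$ with slices of bounded size. Searching through them would decide the set in (b). ∎

For $k=6$, each $S_\Theta$ has the explicit refutation of Lemma 5.1, with seven expansions, and no algorithm decides whether it has a shorter one.

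## 6 Conclusion

We have determined, for each $k$, the complexity of deciding whether a basic slice has a tree-like refutation with at most $k$ expansions. Up to five, nesting auxiliary slices saves nothing, and products give small auxiliary slices. From six on, it can pay to prove a lemma once and apply it to its own conclusion. Deciding whether a suitable lemma exists is then as hard as the halting problem.

The calculus is from [12], which extends the relational calculus of [11]. Those papers establish soundness and completeness.

The closest earlier results concern the number of lines in Hilbert and sequent calculi. Parikh [9] showed that provability in $k$ lines is decidable for arithmetic with addition and multiplication treated as relations. Krajíček and Pudlák [7, Proposition 3.4] bound size in terms of lines for logic without function symbols. Buss [1] proved undecidability for the sequent calculus, with a fixed $k$, by encoding second-order unification in terms.

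Theorem 5.1 obtains undecidability with no function symbols, and Theorem 4.1 shows that its threshold is exact. There is no conflict with [7, 9]. A single expansion, like a single closing morphism, handles a block of quantifiers and conjuncts of any size, and these blocks take over the role of large terms.

In logical notation, the slice $\overline L$ of 5.2 is a $\Pi_2$ lemma. Introducing quantified lemmas into proofs is studied by Hetzl, Leitsch, Reis and Weller [5], and for $\Pi_2$ lemmas by Leitsch and Lettmann [8]. The pattern of proving such a lemma by cases and applying it twice appears in [8, Example 3]. In [8] the quantifier instances are prescribed by a grammar. Here only the length is prescribed, so the shape of the refutation has to be forced (cf. 5.3).

Our proofs leave two questions open. The slice $T$ of 5.2 has an arity that is not bounded independently of the tiling, and we do not know what happens when expansions have bounded arity, as they do in [11]. We also do not know the threshold when isomorphic slices on different branches may share their expansions.
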